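# Rounding of Age-centric Caching: Integrality Gaps and Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache update schedules with age of information (AoI) utilities are often computed by column generation and judged against the resulting linear programming bound. We study the worst-case accuracy of this bound. Items have arbitrary sizes up to $s$, the backhaul carries $L\ge s$ per slot, and the cache holds $C\ge L$. Utilities are known in advance and non-increasing in age, and may vary arbitrarily with the item and the slot. First, we prove that if updates are free of charge, some schedule attains the bound while exceeding the backhaul capacity by less than $8s$ and the cache capacity by less than $s$. The worst-case relative gap is therefore $\Theta(s/L)$. Second, we attain the bound in polynomial time with backhaul excess $O(s\log(2C/s))$ and the same cache excess. Next, we show that prices on updates change the gap to order $(s/L)^{2/3}+(s/C)^{1/2}$, up to a factor $\sqrt{\log(2C/s)}$ in the second term. For priced updates and a large cache, we give a randomized polynomial-time algorithm with relative error $O((s/L)^{2/3})$, and prove that improving this order is NP-hard. Finally, we extend the first result to cyclic scheduling.

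## 1 Introduction

Age of information (AoI) measures the time since the information held by a receiver was refreshed [2]. A cache of dynamic content must decide both what to store and what to refresh, and each decision draws on a limited resource.

Ahani, Yuan, and Sun [1] formulated this as the AoI-driven cache optimization problem (ACOP). Their algorithm solves a linear program (LP) by column generation and rounds the solution. The LP value, denoted by UBD, is an upper bound on the optimum OPT. On their large test instances, the computed schedules almost reach UBD. They give no guarantee for this behavior, and they suggest time-specific utilities as an extension.

We ask how much of UBD can always be attained, with time-specific utilities, arbitrary sizes, and both capacities. Let $s$ bound the item sizes. Let $\kappa=L/s$ and $\gamma=C/s$ be the backhaul and cache capacities in units of $s$. Independent rounding produces load fluctuations that suggest a relative loss of order $\kappa^{-1/2}$. The true order depends on whether updates carry a price. The contributions are as follows.

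- **Free updates.** Some schedule has value at least UBD, backhaul load below $L+8s$, and cache load below $C+s$ (Theorem 7). For unit sizes and integer capacities, no extra cache is needed. Within the original capacities, $\mathrm{OPT}\ge(1-8/\kappa)\mathrm{UBD}$. The order $1/\kappa$ is best possible for this LP, and for any polynomial-time estimate unless P = NP (Theorems 1 and 4).

- **Computation.** The proof of Theorem 7 is topological. A deterministic polynomial-time algorithm gives the same conclusion with backhaul excess $O(s\log 2\gamma)$ (Theorem 10).

- **Priced updates.** A randomized polynomial-time algorithm loses an expected fraction $O(\kappa^{-2/3}+\sqrt{\log(2\gamma)/\gamma})$ of UBD (Theorem 12). The worst-case gap is $\Omega(\kappa^{-2/3}+\gamma^{-1/2})$ (Theorem 4). Improving the order $\kappa^{-2/3}$ is NP-hard (Theorem 3). For large caches, the approximation threshold is thus $1-\Theta(\kappa^{-2/3})$.

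- **Cyclic schedules.** Theorem 7 holds for cyclic schedules with $10s$ in place of $8s$ (Theorem 14).

None of the upper bounds depends on the horizon or the number of items.

## 2 Related Work

Cache updating under AoI was studied in [3], and with time-varying popularity in [4]. The models in [5], [6] charge for updates. They minimize total cost, whereas we maximize utility net of prices. We know of no earlier worst-case guarantee for the LP of [1].

With unit sizes, free updates, and no cache limit, time-specific ACOP is throughput maximization in broadcast scheduling. For one channel, ratios of $3/4$ and $0.7759$ were obtained in [7] and [8]. The time-invariant case is related to recharging bandits [9], for which guarantees of the form $1-O(k^{-1/2})$ are known with $k$ plays per round [10]. These models have neither item sizes nor a storage constraint.

Our proofs use several earlier ideas. Rounding by repeated halving is due to Lovász, Spencer, and Vesztergombi [11]. Our halving step for free updates rests on the Hobby–Rice theorem [12]. Its closest discrete relative is the theorem of Alishahi and Meunier [13], which splits a colored path fairly after removing one vertex of each color. The constructive version adapts the necklace algorithm of Alon and Graur [14] so that the cuts are spread evenly over the slots.

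For priced updates, we cut a fractional schedule into blocks and round the blocks jointly, following work on broadcast scheduling [15], [16]. The rounding uses the Gram–Schmidt walk [17], with appended unit vectors as in [18]. Testing an interval only at its starting time is from [19]. Theorem 3 follows Charikar, Newman, and Nikolov [20] in composing set splitting with a matrix of large discrepancy. The additional difficulty here is that a schedule can change the sign of a variable over time.

## 3 Preliminaries

### 3.1 System Model

There are items $1,\dots,I$ with sizes $s_i\le s$, and slots $1,\dots,T$. The cache is initially empty. In every slot, the downloaded items have total size at most $L$, and the cached items have total size at most $C$. We assume $s\le L\le C$. The cache capacity is *redundant* if all items fit in it together.

Item $i$, cached in slot $t$ with age $a$, earns $f_{it}(a)\ge0$, where $f_{it}$ is non-increasing. An absent item earns nothing. A download resets the age to zero and costs $p_{it}\ge0$. Updates are *free* if all prices are zero. The model of [1] has free updates and utilities that do not depend on $t$. All data are rational and listed explicitly.

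A *sojourn* of item $i$ is an interval $J=[t_1,t_2]$ of slots in which the item is downloaded at $t_1$ and then kept without update. Its value is
$$v_J=\sum_{t\in J}f_{it}(t-t_1)-p_{it_1}.$$
A *column* $A$ of an item is a set of disjoint sojourns, possibly empty, and its value $v_A$ is the sum of theirs. The indicators $u^A_t$ and $y^A_t$ tell whether $A$ downloads and caches the item in slot $t$. A *schedule* consists of one column per item.

### 3.2 Linear Programming Bound

Let $\mathcal L_i$ be the set of columns of item $i$. The LP of [1] is
$$
\begin{aligned}
\mathrm{UBD}=\max_{\chi\ge0}\ &\sum_i\sum_{A\in\mathcal L_i}v_A\chi_{iA}\\
\text{s.t. }\ &\sum_{A\in\mathcal L_i}\chi_{iA}=1\quad\text{for all } i,\\
&\sum_{i,A}s_iu^A_t\chi_{iA}\le L,\qquad \sum_{i,A}s_iy^A_t\chi_{iA}\le C\quad\text{for all } t.
\end{aligned}\tag{1}
$$
A column is a path in the acyclic graph whose arcs are sojourns and idle slots. Hence (1) has an equivalent arc formulation of polynomial size. Path decomposition gives, in polynomial time, an optimal solution with polynomially many columns.

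The *gap* of an instance with $\mathrm{UBD}>0$ is $1-\mathrm{OPT}/\mathrm{UBD}$. Its supremum for given $\kappa$ and $\gamma$ is denoted by $G_{\rm f}(\kappa,\gamma)$ for free updates and by $G_{\rm p}(\kappa,\gamma)$ when prices are allowed. We write $x_+=\max(x,0)$.

## 4 Problem Complexity Analysis

We begin with the limits on what an algorithm or a bound can achieve.

**Theorem 1.** *There is a constant $c>0$ such that, for every integer $L\ge1$, approximating OPT within a factor $1-c/L$ is NP-hard for time-specific utilities. This holds with free updates, unit sizes, and redundant cache capacity.*

*Proof.* Consider MAX-2SAT with $q$ clauses and at most three occurrences of each variable. For some $\eta>0$, estimating the optimum within $\eta q$ is NP-hard [21]. After pure literals are eliminated, each literal occurs at most twice.

Replace every two-literal clause $\ell\vee\ell'$ by
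$$\ell\vee z,\qquad \bar z\vee z',\qquad \bar z'\vee\ell',$$
with new variables $z,z'$. Each replacement raises the optimum by exactly two. Place the new variable attached to the first occurrence of a literal before all original variables. Place the one attached to its second occurrence after them. Take the variables, in this order, as the slots. Then $T\le4q$.

Form a graph on the literals, with the two-literal clauses as edges. Every literal has at most one earlier and one later neighbor. The components are therefore paths that move strictly forward in time. Create one item per path, with utility equal to the sum of the following terms:

- one unit for age zero in the slot of each of its literals;
- one unit in slot $t$ for age at most $t-t'$, for each of its edges joining slots $t'<t$;
- one further unit for age zero in the slot of a literal, for each unit clause on that literal.

Add $L-1$ padding items that earn three units for age zero in every slot.

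A download of a path item contributes at most three units. It contributes at most one if the path has no literal in that slot. By exchanging downloads, some optimal schedule therefore downloads, in each slot, all padding items and the item of one of the slot's two literals.

Such schedules correspond to truth assignments. Thus OPT equals $(3L-2)T$ plus the optimum of the new formula, and $\mathrm{OPT}\le15Lq$. Any $c<\eta/15$ gives the result. ∎

**Remark 1.** We do not use the flow formulation proposed in [1] for equal sizes. As we read it, two flow units can represent the same item at different ages in one slot. For two items with $f_1\equiv1$, $f_2\equiv0$, $L=1$, and $C=T=2$, the flow then earns three, whereas $\mathrm{OPT}=2$. □

For priced updates we need a matrix whose discrepancy survives a limited number of sign changes. For an array $\tau$ with rows $\tau_r$, a *change* is a pair $(r,k)$ with $\tau_{r+1,k}\ne\tau_{rk}$.

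**Lemma 2.** *For every $\beta>0$, there is a power of two $\rho$ with the following property. If $m$ is a power of two and $n=\rho m$, then some $H\in\{\pm1\}^{n\times m}$ satisfies*
$$Z(\tau):=\sum_{r=1}^n\langle H_r,\tau_r\rangle_+\ge m^{3/2}$$
*for all $\tau\in\{0,\pm2,\pm4\}^{n\times m}$ that have at most $m$ changes and at least $\beta m$ nonzero entries in every row.*

*Proof.* Choose $H$ uniformly at random. By symmetry and Khintchine's inequality, $\mathbb EZ(\tau)\ge n\sqrt{\beta m/2}$ for the stated arrays. We bound $\tilde Z=Z-\mathbb EZ$ uniformly over all arrays with at most $m$ changes.

For $h=1,2,4,\dots,n$, let $\tau^h$ repeat the first row of each aligned block of $h$ rows throughout that block. It has at most $m$ changes, located among at most $mn/h$ positions. The number of possible arrays $\tau^h$ is thus at most
$$5^m\,4^m\,(en/h)^m\le(55n/h)^m.$$
The array $\tau^h$ determines $\tau^{2h}$, and the two differ in at most $mh$ entries.

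The difference $Z(\tau^h)-Z(\tau^{2h})$ is a sum of independent row terms. The $r$th term is bounded in absolute value by $|\langle H_r,\tau_r^h-\tau_r^{2h}\rangle|$. After centering, the difference is therefore subgaussian with variance parameter $O(mh)$. Likewise, $\tilde Z(\tau^n)$ has parameter $O(mn)$.

The expected maximum absolute value of $N$ centered subgaussian variables with parameter $v$ is $O(\sqrt{v\log 2N})$. Telescoping from $\tau=\tau^1$ gives
$$\mathbb E\sup_\tau|\tilde Z(\tau)|\le\sum_hO\!\left(m\sqrt{h\log(55n/h)}\right)\le c_0m\sqrt n$$
for an absolute constant $c_0$. Hence some $H$ has $Z(\tau)\ge(\rho\sqrt{\beta/2}-c_0\sqrt\rho)\,m^{3/2}$ for all the stated arrays. A sufficiently large $\rho$ completes the proof. ∎

An instance $\Phi$ of *2-2 set splitting* consists of $q$ sets of four elements. An assignment of signs to the elements *splits* a set if the four signs sum to zero. There are constants $B$ and $\eta>0$ such that, with each element in at most $B$ sets, it is NP-hard to distinguish the following cases [22], [20]:

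- some assignment splits every set;
- every assignment leaves at least $\eta q$ sets unsplit.

**Theorem 3.** *There is a constant $c>0$ such that, for every integer $L\ge1$, approximating OPT within a factor $1-cL^{-2/3}$ is NP-hard for priced updates and time-specific utilities. This holds with unit sizes and redundant cache capacity.*

*Proof.* Theorem 1 covers $L<125$. For $L\ge125$, let $m$ be the largest power of four not exceeding $L^{2/3}$, so that $5m\le L$. Set $R=\sqrt m$ and $P=\lceil24B/\eta\rceil$. Take $H$ and $n=\rho m$ from Lemma 2 with $\beta=\eta/4$. For fixed $L$, this matrix has constant size.

*Construction.* Take $m$ disjoint copies of $\Phi$ and create one *element item* for each element of each copy. There are at most $4mq$ of them.

The horizon consists of $P$ passes. A pass has one stage for each set of $\Phi$, and a stage has $n$ consecutive triples of slots. The middle slot of a triple is its *test slot*.

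The $4m$ items belonging to the copies of a set take part in that set's stages. In triple $r$ of such a stage, an item of copy $k$ has two *events*. They are the second and third slots if $H_{rk}=1$, and the first and second slots otherwise.

Let $e_1<\dots<e_{2h}$ be all events of an element item, and put $e_0=e_1$ and $e_{2h+1}=e_{2h}$. For $0\le g\le2h$, the item earns $R$ in slot $e_{g+1}$ if its age is at most $e_{g+1}-e_g$. This requires a download in the window $[e_g,e_{g+1}]$. Every download of the item costs $R$.

Finally, add $L-2m$ filler items. Their updates are free, and they earn one unit for age zero in every test slot. Define
$$V=Pqn\,(4mR+L-2m)\le5P\rho\,qmL.$$

*All sets can be split.* Let an item of sign $+1$ download at the first event of each of its triples, and an item of sign $-1$ at the second. Keep the items cached. Each download serves two new windows, for a net gain of $R$. Exactly $2m$ element items download in each test slot, so all fillers fit. The value is $V$.

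*Every assignment leaves $\eta q$ sets unsplit.* Consider any feasible schedule. For each element item, select a maximal set of downloaded events in which no two are consecutive in $e_1,\dots,e_{2h}$. Every other download meets at most one window not already met by this set. The item's net value is thus at most $R$ times the number of selected events.

Each triple contains at most one selected event of an item. Call an item and one of its triples a *miss* if it contains none, and let $D$ be the total number of misses. The value is at most $V-RD$. If $D>mq$, this is below $V-qm^{3/2}$. Assume henceforth that $D\le mq$.

Give an item the sign $-1$ in a triple if its second event is selected, and $+1$ otherwise. A switch from $-1$ to $+1$ can occur only on entering a miss. The total number of switches is hence at most $2D+4mq\le6mq$.

For a stage, let $\tau_{rk}$ be the sum of the four signs of copy $k$ in triple $r$. The number of element items downloading in test slot $r$ is at least $2m+\langle H_r,\tau_r\rangle/2$, less the misses in that triple. Each download beyond $2m$ displaces a filler. Since $R\ge1$, the value is at most
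$$V-RD+D-\tfrac12\sum_{\rm stages}Z(\tau)\ \le\ V-\tfrac12\sum_{\rm stages}Z(\tau).\tag{2}$$

Some pass contains at most $6mq/P\le\eta mq/(4B)$ switches. The first signs of the items in this pass leave at least $\eta mq$ set copies unsplit. At most $\eta mq/4$ of these contain an item that switches in the pass. So at least $3\eta mq/4$ set copies stay unsplit throughout their stage.

It follows that at least $\eta q/2$ stages have at least $\eta m/4$ such copies. At most $\eta q/4$ stages of the pass contain more than $m$ switches. Lemma 2 thus applies to at least $\eta q/4$ stages, and (2) is at most $V-\eta qm^{3/2}/8$.

For either range of $D$, the loss relative to $V$ is $\Omega(\sqrt m/L)=\Omega(L^{-2/3})$. ∎

**Theorem 4.** *For integers $1\le\kappa\le\gamma$,*
$$G_{\rm f}(\kappa,\gamma)\ge\frac1{\kappa+1},\qquad G_{\rm p}(\kappa,\gamma)=\Omega(\kappa^{-2/3}+\gamma^{-1/2}).$$

*Proof.* Take one slot and $\kappa+1$ items of utility one and size slightly above $L/(\kappa+1)$. Then $\mathrm{OPT}=\kappa$, and UBD is arbitrarily close to $\kappa+1$. This proves the first claim, and also the second for $\kappa<125$. For $\kappa\ge125$ we use two instances with unit sizes.

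*Backhaul term.* Apply the construction of Theorem 3 to the five 4-subsets of a five-element set. These cannot all be split, so we may take $\eta=1/5$ and $B=4$. Giving weight $1/2$ to the columns of both signs for every element item yields LP value $V$. If fillers are cached only in test slots, this solution needs cache capacity at most $5m+L\le2L$. The gap is thus $\Omega(\kappa^{-2/3})$ whenever $\gamma\ge2\kappa$.

*Cache term.* Take a complete binary tree with $d=2C-1$ levels of internal nodes. Each leaf is a slot. Each internal node $\nu$ is an item and has three slots $t_1,t_2,t_3$. The slots are ordered recursively as $t_1$, left subtree, $t_2$, right subtree, $t_3$.

Let $w_\nu$ be the number of leaves below either child of $\nu$. The item earns $w_\nu$ at $t_1$ for age zero, at $t_2$ for any age, and at $t_3$ for age at most $t_3-t_2$. A download costs $w_\nu$.

No sojourn collects both the first and the third reward. A sojourn of positive value therefore has value $w_\nu$ and contains $[t_1,t_2]$ or $[t_2,t_3]$. A column has at most one such sojourn.

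Weight $1/2$ on each of these two intervals gives backhaul load at most $1/2$ and cache load at most $(d+1)/2=C$. Hence $\mathrm{UBD}\ge\sum_\nu w_\nu=2^d\,d/2$.

Given a schedule, direct each node toward a subtree covered by its positive sojourn, or arbitrarily if it has none. For a uniformly random leaf, the number $X$ of ancestors directed toward it is binomial with parameters $d$ and $1/2$. Counting one unit of value per covered leaf gives $\mathrm{OPT}\le2^d\,\mathbb E\min(X,C)$. The gap is at least
$$2\,\mathbb E(X-C)_+/d=\Omega(\gamma^{-1/2}).$$
If $\gamma<2\kappa$, this bound also covers the backhaul term. ∎

## 5 Attaining Integrality with Free Updates

With free updates, an item can move from one column to another at the expense of a single download. The fresh copy is at least as useful as the copy that the new column expects. We show that two such moves per slot suffice to split both loads almost evenly.

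### 5.1 Splitting

Consider vectors $g_{jt}\in\mathbb R^2$, indexed by *cells* $(j,t)$ with $1\le j\le n$ and $1\le t\le T$. A *splitting* consists of numbers $x_{jt}\in[-1,1]$ and a set of *marked* cells such that:

1. $\sum_jx_{jt}g_{jt}=0$ for every $t$;
2. $x_{jt}\in\{\pm1\}$ on unmarked cells;
3. $x_{j,t-1}=x_{jt}$ whenever both cells are unmarked.

The Hobby–Rice theorem [12] states the following. Given $k$ integrable real functions on an interval, there is a $\pm1$-valued step function, with at most $k$ sign changes, that is orthogonal to all of them.

**Lemma 5.** *Every array of vectors has a splitting with at most two marked cells in each slot.*

*Proof.* By adding zero vectors we may assume $n\ge2$. Suppose first that
$$\det\Big(g_{jt},\ \sum_{j'\ne j}\pm g_{j't}\Big)\ne0\tag{3}$$
for all $j$, all $t$, and all choices of signs.

Lay out the cells as unit intervals, ordered first by $j$ and then by $t$. For each slot $t$ and each of the two coordinates, define a function equal to that coordinate of $g_{jt}$ on cell $(j,t)$, and equal to zero on the cells of other slots.

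Apply the Hobby–Rice theorem to these $2T$ functions. Let $x_{jt}$ be the average of the resulting step function over cell $(j,t)$. Mark a cell if a sign change lies in its interior. Properties 1 and 2 hold.

By (3) and property 1, each slot has at least two marked cells. There are at most $2T$ sign changes in total. Thus each slot has exactly two marked cells, and no sign change lies on a boundary between cells. This gives property 3.

Condition (3) excludes the zeros of finitely many nonzero polynomials. Every array is therefore a limit of arrays satisfying it. Pass to a subsequence on which the marked set is constant and $x$ converges. The limit is the required splitting. ∎

### 5.2 Halving

A *$K$-bundle* consists of $K$ columns for each item, with repetition allowed. Its value and loads are the sums over all its columns.

For even $K$, pair the columns of each item arbitrarily. For pair $j$, with columns $A,B$ of item $i$, define
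$$g_{jt}=s_i\,(u^A_t-u^B_t,\ y^A_t-y^B_t),\qquad \omega_{jt}=s_i\max(y^A_t,y^B_t).$$
The *cost* of a splitting of this array is the maximum, over the slots, of the total weight $\omega_{jt}$ of the marked cells in the slot.

**Lemma 6.** *Suppose updates are free. From a splitting of cost $W$, one can construct a $(K/2)$-bundle with at least half the original value. In each slot, its backhaul load is at most half the original plus $2W$, and its cache load is at most half the original plus $s/2$.*

*Proof.* Let $c_{jt}$ be the second coordinate of $g_{jt}$. In each slot, round the numbers $x_{jt}$ on marked cells, one at a time, to signs $\sigma_{jt}$. On unmarked cells put $\sigma_{jt}=x_{jt}$.

The two possible increments of the running error $\sum_j(\sigma_{jt}-x_{jt})c_{jt}$ lie weakly on opposite sides of zero and differ by at most $2s$. So the error can be kept in $[-s,s]$. By property 1,
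$$\Big|\sum_j\sigma_{jt}c_{jt}\Big|\le s.\tag{4}$$

For pair $j$, build a column that *follows* $A$ when $\sigma_{jt}=1$ and $B$ otherwise. It caches the item exactly when the followed column does. It downloads when the followed column does, and also when it caches the item and $\sigma_{jt}\ne\sigma_{j,t-1}$.

By induction on $t$, this is a valid column, and its age never exceeds that of the followed column. Build a second column in the same way from $-\sigma$.

In each slot, one new column follows $A$ and the other follows $B$. By monotonicity, together they earn at least $v_A+v_B$. We thus obtain two $(K/2)$-bundles, one of which has at least half the value. By (4), both satisfy the cache bound.

For the backhaul bound, consider the first bundle; the second is symmetric. Define
$$\lambda_{jt}=s_i\left(\frac{1+x_{jt}}2u^A_t+\frac{1-x_{jt}}2u^B_t\right)\ge0.$$
By property 1, $\sum_j\lambda_{jt}$ is half the original load in slot $t$. There are three cases for a cell $(j,t)$.

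- If it is marked, its actual load is at most $\omega_{jt}$.
- If it is unmarked and there is no additional download, its load equals $\lambda_{jt}$.
- If it is unmarked and there is an additional download, then $(j,t-1)$ is marked by property 3. The followed column keeps the item from $t-1$ to $t$, so the additional load is $s_i=\omega_{j,t-1}$.

The total excess is therefore at most $2W$. ∎

### 5.3 Integrality Gap

**Theorem 7.** *For free updates, there is a schedule of value at least UBD whose backhaul load is less than $L+8s$ and whose cache load is less than $C+s$ in every slot.*

*Proof.* Round an optimal solution of (1) down to multiples of $2^{-h}$, and put the remaining weight on empty columns. This gives a $2^h$-bundle with loads at most $2^hL$ and $2^hC$. Its value is $2^h(\mathrm{UBD}-o(1))$ as $h\to\infty$.

Apply Lemmas 5 and 6 a total of $h$ times, with $W\le2s$. The resulting schedule has value at least $\mathrm{UBD}-o(1)$. Its loads are at most
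$$L+4s\sum_{r=0}^{h-1}2^{-r}<L+8s\qquad\text{and}\qquad C+\frac s2\sum_{r=0}^{h-1}2^{-r}<C+s.$$
There are finitely many schedules, so one of those obtained has value at least UBD. ∎

**Corollary 8.** *For free updates, $\mathrm{OPT}\ge(1-8/\kappa)\mathrm{UBD}$. In particular, for integers $1\le\kappa\le\gamma$,*
$$\frac1{\kappa+1}\le G_{\rm f}(\kappa,\gamma)\le\frac8\kappa.$$

*Proof.* We may assume $\kappa>8$. Scale both capacities by $\theta=1-8/\kappa$. The LP value remains at least $\theta\,\mathrm{UBD}$. The proof of Theorem 7 does not use $s\le L$, so it applies to the scaled instance. The schedule is feasible because $\theta L+8s=L$ and $\theta C+s\le C$. The lower bound is Theorem 4. ∎

**Remark 2.** For unit sizes and integer capacities, Theorem 7 uses at most seven extra downloads per slot and no extra cache. For general sizes, the cache allowance $s$ cannot be reduced. To see this, take one slot, $k+1$ identical items of size $s$, and $L=C$ slightly above $ks$. □

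## 6 Repeated Halving Algorithm

### 6.1 Free Updates

The obstacle to an efficient algorithm is Lemma 5, as the underlying necklace splitting problem is PPA-complete [23]. Allowing more marked cells removes this obstacle.

**Lemma 9.** *Suppose a bundle has cache load at most $N$ in every slot. Let $\ell_0\ge2$ be a power of two with $\ell_0\ge2N/s$. A splitting of cost at most $(2+8\log_2\ell_0)s$ can be computed in time polynomial in the size of the array and in $\log\ell_0$.*

*Proof.* A *run* is a maximal sequence of consecutive unmarked cells of one pair. We maintain property 1 and keep $x$ constant on each run. A run is *fractional* if $|x|<1$ on it.

Start with $x=0$. For every pair and every complete aligned window of $\ell_0/2$ slots, mark one cell of the window. Spreading each mark evenly over its window would put weight at most $2N/\ell_0\le s$ on each slot.

By [24], such a fractional assignment can be made integral in polynomial time while raising each load by at most the largest single weight. We obtain marks of cost at most $2s$, and all runs are shorter than $\ell_0$.

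Now suppose all fractional runs are shorter than $\ell$, where $\ell\ge2$ is a power of two. Treat their values as variables in $[-1,1]$, keep all other values fixed, and compute a vertex of the polytope defined by property 1.

The constraint vectors of the runs that remain fractional are linearly independent. Those of the runs meeting a given slot are supported on fewer than $2\ell$ slots, with two equations per slot. Hence at most $4\ell$ fractional runs meet any slot.

Color the fractional runs greedily, as intervals, with at most $4\ell$ colors. In a run of color $k$, mark every cell with $t\equiv k\pmod{\ell/2}$, leaving its value unchanged. Each slot receives at most eight marks, and all fractional runs become shorter than $\ell/2$.

After $\log_2\ell_0$ such phases, no fractional run remains. Each phase multiplies the common denominator of $x$ by a subdeterminant of polynomial bit length, so the computation is polynomial. ∎

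**Theorem 10.** *Let $\Delta=32\log_2(\gamma+1)+136$. For free updates, a deterministic polynomial-time algorithm finds a schedule of value at least UBD, with backhaul load at most $L+\Delta s$ and cache load less than $C+s$. Within the original capacities, it finds a schedule of value at least $(1-\Delta/\kappa)\mathrm{UBD}$.*

*Proof.* Follow the proof of Theorem 7, using Lemma 9. When $2^r$ columns per item remain, the cache load is at most $2^r(C+s)$. We may thus take $\log_2\ell_0\le r+2+\log_2(\gamma+1)$, which gives cost
$$W_r\le(8r+8\log_2(\gamma+1)+18)\,s.$$
The final backhaul excess is at most $\sum_{r\ge1}2^{2-r}W_r\le\Delta s$.

Scale the utilities to integers, and let $Q$ be the denominator of UBD. Choose $h$, of polynomial magnitude, so that the initial rounding loses less than $1/Q$. The final value is an integer greater than $\mathrm{UBD}-1/Q$, and hence is at least UBD.

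It remains to store the bundles compactly. Suppose an item initially has $M$ distinct columns, stored with multiplicities. Pair identical copies of these columns first. Such pairs give one copy to each half and can be left out of the array.

The array then involves at most $M$ original columns of the item, together with the $M'$ columns created in the previous step. It creates at most $(M+M')/2$ new columns, so $M'\le M$ throughout.

The last claim follows by scaling the capacities as in Corollary 8. ∎

### 6.2 Priced Updates

When downloads have prices, moving between columns costs value. We instead cut the LP solution into blocks in which an item is downloaded at most $k$ times. The cuts lose a fraction $O(1/k)$, and the remaining backhaul imbalance loses $O(\sqrt k/\kappa)$. These losses balance at $k=\kappa^{2/3}$.

**Lemma 11.** *Consider a multiset of sojourns of one item that covers each slot at most $K$ times, and let $k\ge1$ be an integer. In time polynomial in $K$ and the size of the multiset, one can construct blocks of $K$ columns each such that:*

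- *every column has at most $k$ sojourns, all of nonnegative value;*
- *sojourns in different blocks are disjoint;*
- *no backhaul or cache load increases;*
- *at least a fraction $k/(k+1)$ of the total value is retained.*

*Proof.* Sort the starting slots and the ending slots separately, and match them in order. This preserves all loads and all prices paid. The sojourns covering a slot now have the latest available starts, so the utility does not decrease. Discard the sojourns of negative value.

Number the remaining sojourns $J_1,J_2,\dots$, so that both endpoints are nondecreasing. If $a'\ge a+K$, then $J_a$ and $J_{a'}$ are disjoint. Otherwise all of $J_a,\dots,J_{a'}$ would cover the start of $J_{a'}$.

Divide the sequence into consecutive groups of $K$ sojourns. Delete every $(k+1)$th group, using the offset that loses the least value. Each maximal sequence of surviving groups is a block. Within a block, form $K$ columns by taking the indices modulo $K$. All four properties follow. ∎

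We use the Gram–Schmidt walk in the following form [17]. Given vectors $w_j$ of Euclidean norm at most one, it finds in randomized polynomial time signs $\sigma_j$ such that
$$\mathbb E\exp\Big\langle\theta,\sum_j\sigma_jw_j\Big\rangle\le\exp(20\|\theta\|^2)\quad\text{for all }\theta.\tag{5}$$

**Theorem 12.** *For arbitrary nonnegative prices, a randomized polynomial-time algorithm finds a feasible schedule of expected value at least*
$$\Big(1-O\big(\kappa^{-2/3}+\sqrt{\log(2\gamma)/\gamma}\,\big)\Big)\mathrm{UBD}.$$
*The second error term can be omitted if the cache capacity is redundant.*

*Proof.* If $\kappa\ge I$, neither capacity binds, and the items can be optimized separately. Otherwise set $k=\lceil\kappa^{2/3}\rceil$ and
$$\varepsilon_r=\sqrt{\frac{160\ln(2^r\gamma)}{2^r\gamma}},\qquad C_r=\Big(1-\sum_{a=1}^r\varepsilon_a\Big)C.$$
Let $K=2^h$ be the least power of two with $K\ge\kappa IT^2$, and put $\varepsilon=\sum_{r=1}^h\varepsilon_r=O(\sqrt{\log(2\gamma)/\gamma})$. If $\varepsilon\ge1$, the empty schedule suffices.

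*Initialization.* Scale the optimal LP weights of the sojourns by $1-\varepsilon$, and round them down to multiples of $1/K$. There are at most $IT^2$ sojourns. Each is feasible on its own and so has value at most UBD. The rounding therefore loses at most $\mathrm{UBD}/\kappa$.

Multiply the weights by $K$ and apply Lemma 11 to every item. For $r=h,\dots,0$, we maintain $2^r$ columns per block, backhaul load at most $2^rL$, and cache load at most $2^rC_r$. At $r=0$, the union of each item's columns gives a feasible schedule.

*Halving.* At level $r\ge1$, pair the columns within each block. Let $d_j,c_j\in\mathbb R^T$ be the differences of the backhaul loads and of the cache loads within pair $j$. Then
$$\|d_j\|^2\le2ks^2,\qquad \sum_jc_{jt}^2\le2^rsC.$$
Apply (5) to $w_j=(d_j/(2s\sqrt k),\ \mathbf e_j/\sqrt2)$, where $\mathbf e_j$ is the $j$th unit vector. The imbalances $D_t=\sum_j\sigma_jd_{jt}$ and $Y_t=\sum_j\sigma_jc_{jt}$ satisfy
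$$\mathbb E|D_t|\le13s\sqrt k,\qquad \Pr\big(|Y_t|>2^rC\varepsilon_r\big)\le2e^{-2^r\gamma\varepsilon_r^2/160}=\frac2{2^r\gamma}.$$

Multiply all signs by one independent uniform sign. Keep the column of each pair that its sign indicates. Every sojourn is kept with probability $1/2$, independently of the numbers $|D_t|$ and $|Y_t|$.

*Backhaul repair.* Suppose the load $N$ in slot $t$ exceeds $M=2^{r-1}L$. Then $N-M\le|D_t|/2$. Lay the sojourns starting at $t$ on a circle of circumference $N$, as arcs of lengths equal to their item sizes. Delete those meeting a uniformly random arc of length $N-M$. The load drops to at most $M$, and each sojourn is deleted with probability at most $(|D_t|/2+s)/M$.

*Cache repair.* Delete every sojourn that starts in a slot $t$ with $|Y_t|>2^rC\varepsilon_r$. In any other slot, the cache load is at most $2^{r-1}(C_r+C\varepsilon_r)=2^{r-1}C_{r-1}$.

Now take an arbitrary slot. The remaining sojourns that cover it also cover the latest of their starting slots, where this bound holds. So the bound holds everywhere.

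*Value.* Given the earlier levels, a sojourn survives level $r$ with probability at least
$$\frac12\left(1-\frac{15\sqrt k}{2^r\kappa}-\frac2{2^r\gamma}\right).$$
It survives all levels with probability at least $K^{-1}(1-15\sqrt k/\kappa-2/\gamma)$. All sojourn values are nonnegative, so the expected relative loss is at most
$$\varepsilon+\frac1\kappa+\frac1{k+1}+\frac{15\sqrt k}\kappa+\frac2\gamma.$$
This is the stated bound. With redundant cache capacity, omit the initial scaling and the cache repair. ∎

**Corollary 13.** *For integers $1\le\kappa\le\gamma$,*
$$\Omega\big(\kappa^{-2/3}+\gamma^{-1/2}\big)\le G_{\rm p}(\kappa,\gamma)\le O\big(\kappa^{-2/3}+\sqrt{\log(2\gamma)/\gamma}\,\big).$$
*If $\gamma\ge\kappa^{4/3}\log(2\kappa)$, then $G_{\rm p}(\kappa,\gamma)=\Theta(\kappa^{-2/3})$.*

*Proof.* Combine Theorems 4 and 12. ∎

### 6.3 Algorithm Summary

Both algorithms solve (1) once and then proceed as follows.

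1. Convert the LP solution into $2^h$ columns per item. For priced updates, use $2^h$ columns per block.
2. Pair the columns.
3. For free updates, compute a splitting and keep the better half. For priced updates, select a half by the Gram–Schmidt walk and apply the two repairs.
4. Repeat steps 2 and 3 until one column per item or block remains.

## 7 Extension to Cyclic Schedule

In a cyclic schedule, slot 1 follows slot $T$. Sojourns are arcs of this cycle, and utilities are given for all ages below $T$. The LP (1) keeps its form.

The splitting argument needs a slot at which each item's cycle can be opened. Opening all cycles in the same slot could overload the backhaul. A basic solution lets us spread the openings out.

**Theorem 14.** *For cyclic ACOP with free updates, some schedule has value at least UBD, backhaul load less than $L+10s$, and cache load less than $C+s$. Consequently, $\mathrm{OPT}\ge(1-10/\kappa)\mathrm{UBD}$.*

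*Proof.* A basic optimal solution of (1) has at most $I+2T$ positive variables. Hence at most $2T$ items use more than one column. Fix the columns of all other items.

Assign each remaining item $i$ a slot $t_i$, with at most two items per slot. Modify each of its columns to download at $t_i$ whenever it caches the item there. The value does not decrease, the cache loads are unchanged, and each backhaul load grows by at most $2s$.

No sojourn of item $i$ now continues from $t_i-1$ to $t_i$. In Lemmas 5 and 6, list the cells of its pairs in cyclic order starting at $t_i$. Lemma 5 does not depend on the order of the slots within a pair. The columns built in Lemma 6 again have no sojourn continuing into $t_i$.

The proofs of Theorem 7 and Corollary 8 therefore apply, with the additional $2s$. ∎

## 8 Conclusions

We have determined the worst-case accuracy of the column generation bound for age-centric caching, up to constant factors for free updates and up to a factor $\sqrt{\log 2\gamma}$ in one term for priced updates. With free updates, the relative gap is $\Theta(s/L)$ for every cache size $C\ge L$. This is consistent with the small gaps observed on large instances in [1]. With prices, the backhaul contributes a gap of order $(s/L)^{2/3}$, and the cache contributes one of order at least $(s/C)^{1/2}$.

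Two questions remain open. The first is whether the constant excess of Theorem 7 can be achieved in polynomial time. The second is whether the logarithm in the cache term of Theorem 12 is necessary.
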